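# Sharp Near-Optimality Bounds for Periodic Storage at Fine Time Resolution: A Cube-Root Law and a Critical Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the long-run average reward of a single storage unit in a periodic environment whose cycle is divided into a large number $p$ of steps. Rewards are concave, capacity is proportional to $p$, the seasonal pattern is smooth and nondegenerate, and the noise mixes geometrically fast. Under these assumptions, the optimal reward per cycle falls short of a deterministic averaged bound by $(cI+o(1))p^{1/3}$, where $I$ is an explicit integral and $c$ is universal. If the controller foresees $o(p^{2/3})$ steps, then $c=1.8557\ldots$, a multiple of the first zero of the Airy function. Explicit greedy periodic policies attain this value without any forecast. If the controller foresees many more than $p^{2/3}$ steps, then $c=0.9961\ldots$, the expected maximum of Brownian motion with parabolic drift. A look-ahead policy that takes its terminal targets from a periodic policy attains this second value, and perfect foresight does not improve it.

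## I. INTRODUCTION

A battery facing a daily price pattern can be operated by optimizing over a forecast, or by acting greedily for an approximate value function. Hu and Defourny [1] proposed to combine the two approaches, with a periodic dynamic program representing what happens after the forecast ends. They bounded the loss of greedy periodic policies and solved a battery model with 24 steps per day. They also argued that the main interest of the approach lies in much finer time steps.

Three questions arise as the steps become finer. How much revenue is lost to uncertainty? Which periodic policy loses least? How long must a look-ahead be before it helps? The bounds of [1] convert an error in the value functions into a loss, and do not answer these questions. We answer them to leading order, for a class of storage problems that contains the battery model of [1] with smooth daily profiles and the average-reward criterion.

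The answers come from the parts of the cycle where a deterministic plan would keep the store empty or full. An empty store cannot respond to a price spike, so it should hold a reserve. Holding a reserve is costly, because the shadow price of energy is falling at those times. These effects balance when the reserve has size $p^{1/3}$ and is renewed every $p^{2/3}$ steps.

Several earlier results are close to ours. Shadow prices for deterministic storage are studied in [2], and fluid approximations with square-root errors are classical [3]. Kim and Randhawa [4] showed that dynamic pricing reduces the cost of variability in a stationary queue from the square-root to the cube-root scale. Their balance between control cost and holding cost is the one at work here. Anunrojwong, Kumar and Kumar [5] study storage with i.i.d. prices and capacity proportional to the horizon. For a regular price density that is positive at the median, they obtain polylogarithmic regret against hindsight. Our result shows that seasonality raises the value of hindsight to the order $p^{1/3}$ per cycle whenever $I>0$. To our knowledge, neither the exact constants nor the look-ahead threshold were known for periodic storage.

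We also borrow several tools. The logarithmic transformation from control problems to eigenvalue problems is in [6], and the resulting Airy diffusion is studied in [7]. Brownian motion with parabolic drift arises in time-varying queues [8], and its expected maximum is computed in [9], [10]. Decomposing a problem by price levels is a device from total-variation minimization [11].

Under the assumptions of Section II, our contributions are the following.

- We determine the optimal reward per cycle up to $o(p^{1/3})$, both for short look-ahead and for long or unlimited look-ahead. The change between the two occurs at $p^{2/3}$ steps.
- We construct policies that attain both values. They require one deterministic periodic problem and some one-dimensional eigenvalue problems, none of which depends on $p$.

Section II formulates the model. Section III states the main theorem and proves the lower bounds on the loss. Section IV constructs the matching policies. Section V treats the battery model, and Section VI lists what remains open.

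## II. PERIODIC STORAGE PROBLEMS

### A. Problem Formulation

Let $\mathbb T=\mathbb R/\mathbb Z$, let $s_t=t/p\in\mathbb T$ be the phase at time $t$, and let $(\xi_t)$ be exogenous noise. From a given $x_0$, the storage level evolves by

$$x_{t+1}=x_t+u_t,\qquad u_t\in U(s_t,\xi_t),\qquad 0\le x_{t+1}\le\kappa p,$$

and earns $r_t(u_t)=r(s_t,\xi_t,u_t)$. The data $\kappa>0$, $U$, $r$ and the law of the noise do not depend on $p$.

**Definition 1.** A policy has *look-ahead* $w\in\{0,1,\ldots,\infty\}$ if $u_t$ is a function of $(\xi_j)_{j\le t+w}$. The optimal reward per cycle over these policies is

$$G_p(w)=\sup\ \liminf_{N\to\infty}\frac1N\,\mathbb E\sum_{t=0}^{Np-1}r_t(u_t).$$

For a price $\theta$ on stored energy, set

$$h(s,\xi,\theta)=\max_{u\in U(s,\xi)}\{r(s,\xi,u)+\theta u\},$$

and let $v(s,\xi,\theta)$ be the largest maximizer. It is nondecreasing in $\theta$ and is the right derivative of $h$. We write $h_t(\theta)$ and $v_t(\theta)$ when $(s,\xi)=(s_t,\xi_t)$. The expectations are $H(s,\theta)=\mathbb Eh(s,\xi_0,\theta)$ and $F(s,\theta)=\mathbb Ev(s,\xi_0,\theta)$.

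The following assumptions hold throughout.

**Assumption 1.** The data are measurable. Each $U(s,\xi)$ is a compact subinterval of $[-1,1]$ containing $0$, on which $r(s,\xi,\cdot)$ is concave and continuous. Moreover $\sup_s\mathbb E\max_u r(s,\xi_0,u)^2<\infty$.

**Assumption 2.** The noise is strictly stationary, with values in a Polish space. Let $\beta(n)$ be the total variation distance between the joint law of $(\xi_j)_{j\le0}$ and $(\xi_j)_{j\ge n}$ and the product of their laws. Then $\beta(n)$ decays geometrically.

**Assumption 3.** There is a $C^1$ function $m$ on $\mathbb T$, monotone on each of finitely many arcs covering $\mathbb T$, with $F(s,m(s))=0$. For $\theta$ in a compact interval whose interior contains the range of $m$, the function $F$ is $C^1$ in $(s,\theta)$, $\partial_\theta F>0$, and

$$|H(s,\theta)-H(s',\theta)|+\mathbb E|v(s,\xi_0,\theta)-v(s',\xi_0,\theta)|\le C|s-s'|.$$

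For a lossless battery, $m(s)$ is the median price, and $\partial_\theta F>0$ says that the price has a positive density. Constants $C,c>0$ may change from line to line. In all estimates, constants and $o(1)$ terms are uniform over times and policies.

### B. Optimality Conditions

The *averaged problem* maximizes $\int_{\mathbb T}\mathbb Er(s,\xi_0,u(s,\xi_0))\,ds$ over rules $u(s,\xi)\in U(s,\xi)$ and paths $x:\mathbb T\to[0,\kappa]$ with $\dot x(s)=\mathbb Eu(s,\xi_0)$.

**Proposition 1.** *There are Lipschitz functions $\lambda:\mathbb T\to[\min m,\max m]$ and $\bar x:\mathbb T\to[0,\kappa]$ such that*

$$\dot{\bar x}=F(s,\lambda),\qquad \dot\lambda<0\Rightarrow\bar x=0,\qquad\dot\lambda>0\Rightarrow\bar x=\kappa.\tag{1}$$

*The circle splits into finitely many arcs, called pieces, on each of which $\lambda$ is monotone and is either constant or equal to $m$. The value of the averaged problem is*

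$$\bar G=\int_{\mathbb T}\big(H(s,\lambda)+\kappa\dot\lambda^+\big)\,ds.$$

**Proof:** Minimize the convex coercive function $\sum_j[H(j/n,\theta_j)+\kappa n(\theta_{j+1}-\theta_j)^+]$ over $n$-periodic sequences. At a minimum there are $f_j\in\partial_\theta H(j/n,\theta_j)$ and $z_j\in[0,\kappa]$ with $z_{j+1}-z_j=f_j/n$. Here $z_{j+1}=0$ if $\theta_{j+1}<\theta_j$, and $z_{j+1}=\kappa$ if $\theta_{j+1}>\theta_j$.

In the first case $f_j\le0\le f_{j+1}$, so

$$m((j+1)/n)\le\theta_{j+1}<\theta_j\le m(j/n).$$

The second case is symmetric. Hence $|\theta_{j+1}-\theta_j|\le C/n$, and the sequence lies in the range of $m$. For a constant sequence, the latter follows from $\sum f_j=0$. The Arzelà–Ascoli theorem gives a limit $(\lambda,\bar x)$ with $\dot{\bar x}=F(s,\lambda)$, where $\lambda$ is locally nondecreasing on $\{\bar x>0\}$ and locally nonincreasing on $\{\bar x<\kappa\}$. This proves (1).

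Where $\bar x\in\{0,\kappa\}$, the $C^1$ function $\bar x$ has an extremum, so $\lambda=m$. Thus $\lambda$ is locally constant on $\{\lambda\ne m\}$. On an arc where $m$ is monotone, the set $\{\lambda=m\}$ is therefore an interval. This gives the pieces.

Finally, a feasible pair $(u,x)$ earns at most $\int(H(s,\lambda)-\lambda\dot x)=\int(H(s,\lambda)+x\dot\lambda)\le\bar G$. Equality holds for $u=v(s,\xi,\lambda(s))$ and $x=\bar x$. ∎

The equality case forces $\dot x=F(s,\lambda)$ for every optimal path, so the shadow price $\lambda$ is unique.

**Definition 2.** The holding rate, price sensitivity and noise variance at phase $s$ are

$$\nu(s)=|\dot\lambda(s)|,\qquad Q(s)=\partial_\theta F(s,\lambda(s)),$$

$$\sigma^2(s)=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(v(s,\xi_0,\lambda(s)),\,v(s,\xi_j,\lambda(s))\big).$$

The functions $Q$ and $\sigma$ are continuous, and $\nu$ is continuous on each piece.

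### C. The Loss of a Policy

Write $\lambda_t=\lambda(s_t)$ and $\delta_t=\lambda_{t+1}-\lambda_t$. Define the nonnegative trading and holding losses

$$\ell_t=h_t(\lambda_t)-r_t(u_t)-\lambda_tu_t,\qquad k_t=\delta_t^-x_{t+1}+\delta_t^+(\kappa p-x_{t+1}).$$

Summation by parts gives

$$\sum_{t<Np}r_t(u_t)=\sum_{t<Np}\big(h_t(\lambda_t)+\kappa p\,\delta_t^+-\ell_t-k_t\big)+\lambda_0(x_0-x_{Np}).$$

Over one cycle, the first two terms have total expectation $p\bar G+O(1)$. We call $\mathbb E\sum(\ell_t+k_t)$, summed over a cycle, the *loss of that cycle*. Up to $O(1)$, the gap $p\bar G-G_p(w)$ is the smallest achievable long-run average of this loss.

From now on $\varepsilon=p^{-1/3}$. For real $\gamma$, set

$$b_t(\gamma)=h_t(\lambda_t+\varepsilon\gamma)-h_t(\lambda_t)-\varepsilon\gamma\,v_t(\lambda_t)\in[0,2\varepsilon|\gamma|].$$

The definition of $h$ gives

$$\ell_t\ge\varepsilon\gamma\,(u_t-v_t(\lambda_t))-b_t(\gamma),\tag{2}$$

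with equality if $u_t=v_t(\lambda_t+\varepsilon\gamma)$. As $\varepsilon\gamma\to0$, Assumption 3 gives

$$\mathbb Eb_t(\gamma)=\tfrac12\varepsilon^2\gamma^2(Q(s_t)+o(1)).\tag{3}$$

### D. Mixing Estimates

Let $|f_t|\le2$ be deterministic functions, and let $Z$ be the centered sum of $f_t(\xi_t)$ over $n$ consecutive times. We use the following standard consequences of Assumption 2 [12], [13].

- **(M1)** $\mathbb E|Z|^q\le C_qn^{q/2}$ for every $q\ge2$.
- **(M2)** If $\mathbb E|f_t(\xi_t)|\le\alpha$ for all $t$, then $\mathbb EZ^2\le Cn\sqrt\alpha$. Indeed, a covariance at lag $j\ge1$ is at most $C\min(\alpha,\beta(j))$ in absolute value.
- **(M3)** Consider a bounded function of two stretches of noise separated by $L$ steps. Making the stretches independent changes its expectation by at most $2\beta(L)$ times its sup norm.
- **(M4)** If $f_t=f$ for all $t$, then $\mathbb EZ^2/n$ converges to the sum of the autocovariances, uniformly in $f$. The normalized partial sums converge weakly to Brownian motion with that variance.

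Suppose $|s_t-s|+|\theta_t-\lambda(s)|\to0$ uniformly over $n\to\infty$ consecutive times, with $\theta_t$ deterministic. By Assumption 3 and (M2), replacing $v_t(\theta_t)$ by $v(s,\xi_t,\lambda(s))$ changes the centered sum by $o(\sqrt n)$ in $L^2$. Hence

$$\operatorname{Var}\sum v_t(\theta_t)=n(\sigma^2(s)+o(1)).\tag{4}$$

## III. SHARP NEAR-OPTIMALITY BOUNDS

### A. Main Result

Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$, and let $W$ be two-sided standard Brownian motion. Define

$$c_0=2^{-1/3}\zeta=1.8557\ldots,\qquad c_\infty=\mathbb E\max_{z\in\mathbb R}\big(W(z)-\tfrac12z^2\big)=0.9961\ldots,$$

where the second value is from [10]. Define also

$$I=\int_{\mathbb T}\left(\frac{\sigma^4(s)\,\nu^2(s)}{Q(s)}\right)^{1/3}ds.$$

**Theorem 1.** *Under Assumptions 1–3, as $p\to\infty$:*

*(i) If $w_p/p^{2/3}\to0$, then $G_p(w_p)=p\bar G-(c_0I+o(1))\,p^{1/3}$.*

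*(ii) If $w_p/p^{2/3}\to\infty$, with $w_p=\infty$ allowed, then $G_p(w_p)=p\bar G-(c_\infty I+o(1))\,p^{1/3}$.*

In particular, the value of perfect foresight is

$$G_p(\infty)-G_p(0)=\big((0.8595\ldots)\,I+o(1)\big)\,p^{1/3}.$$

When $I>0$, foresight recovers the asymptotic fraction $1-c_\infty/c_0\approx46\%$ of the gap to the averaged bound. This fraction is the same for all capacities, rewards, seasonal patterns and noise laws that satisfy the assumptions.

Propositions 2 and 3 give the lower bounds on the loss. Section IV gives the upper bounds.

### B. Lower Bound for Short Look-Ahead

For constants $\sigma,Q>0$ and a positive function $\psi$, direct differentiation shows that

$$g=-\frac{\sigma^2}{Q}\frac{\psi'}{\psi}\quad\Longrightarrow\quad\tfrac12\sigma^2g'-\tfrac12Qg^2=-a\frac{\psi''}{\psi},\qquad a=\frac{\sigma^4}{2Q}.\tag{5}$$

**Proposition 2.** *If $w_p=o(p^{2/3})$, every policy with look-ahead $w_p$ loses at least $(c_0I-o(1))p^{1/3}$ in every cycle.*

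**Proof:** Fix $\eta>0$, and put $e(s)=c_0(\sigma^4\nu^2/Q)^{1/3}=\zeta a^{1/3}\nu^{2/3}$.

*Step 1: a test function.* Take a phase interior to a piece with $\dot\lambda<0$ and $\sigma>0$, and freeze the coefficients there. The function $\psi(y)=\operatorname{Ai}((\nu/a)^{1/3}y-\zeta)$ is positive for $y>0$ and solves $-a\psi''+\nu y\psi=e\psi$. Let $g_0$ correspond to it through (5). Then $g_0(y)=O(\sqrt y)$ at infinity.

For $y\ge0$, set $g(y)=\chi(y)g_0(y+\eta')$ with $\eta'>0$. The smooth cutoff $\chi\in[0,1]$ equals $1$ on $[0,R/2]$, vanishes beyond $R$, and has $|\chi'|\le4/R$. Since $\chi^2\le\chi$, on $[0,R]$ we have

$$\tfrac12\sigma^2g'-\tfrac12Qg^2+\nu y\ge\chi(e-\nu\eta')+(1-\chi)\nu y-O(R^{-1/2}).$$

Choose $\eta'$ small and $R$ large. By continuity there is an arc $J$ around the chosen phase such that, for $s\in J$ and $y\ge0$,

$$\tfrac12\sigma^2(s)g'(y)-\tfrac12Q(s)g(y)^2+\big(\min_J\nu\big)\min(y,R)\ge e(s)-\eta.\tag{6}$$

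Extend $g$ smoothly to $\mathbb R$ with compact support, and let $\varphi$ be a primitive. It is bounded, as are its derivatives.

*Step 2: one block.* Fix $\tau\in(0,1)$. Consider a block of $B=\lfloor\tau p^{2/3}\rfloor$ steps in $J$, starting at time $i$. Put $y_t=\varepsilon x_t$ and, with sums over the block,

$$A=\sum\ell_t,\qquad S=\varepsilon\sum v_t(\lambda_t),\qquad D=\varepsilon\sum(u_t-v_t(\lambda_t)).$$

Then $y_{i+B}=y_i+S+D$. The terms of $S$ are centered, because $\lambda=m$ on $J$. Taking $\gamma=\pm1$ in (2) gives $\varepsilon|u_t-v_t(\lambda_t)|\le\ell_t+b_t(1)+b_t(-1)$. By (3) and (M1),

$$\mathbb E(|S|+|D|)\le\mathbb EA+C\sqrt\tau,\qquad\mathbb E|y_t-y_i|\le\mathbb EA+C\sqrt\tau\quad(i\le t\le i+B).\tag{7}$$

Evaluate $Q$ and $\sigma$ at $s_i$. For fixed $\gamma$, (3) and (M2) show that $\sum b_t(\gamma)-\frac12\tau Q\gamma^2\to0$ in $L^2$. The sum is monotone in $\gamma$ on each half-line. Approximation on a finite grid therefore gives $\mathbb E\Delta\to0$ for

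$$\Delta=\sup_{|\gamma|\le\|g\|_\infty}\Big|\sum b_t(\gamma)-\tfrac12\tau Q\gamma^2\Big|.$$

By the mean value theorem, $\varphi(y_{i+B})-\varphi(y_i+S)=g(\tilde y)D$ with $|\tilde y-y_i|\le|S|+|D|$. Inequality (2) holds pathwise for all $\gamma$, so we may take $\gamma=-g(\tilde y)$ and sum it:

$$A+\varphi(y_{i+B})\ge\varphi(y_i+S)-\tfrac12\tau Qg(y_i)^2-C\tau(|S|+|D|)-\Delta.\tag{8}$$

The level $y_i$ depends only on the noise before time $i+w_p$. Deleting the first $w_p+\lceil p^{1/3}\rceil$ terms of $S$ changes it by $o(1)$ in $L^2$. By (M3), the remainder can be treated as independent of $y_i$. Taylor's formula, (4) and (M1) give

$$\mathbb E\varphi(y_i+S)=\mathbb E\big[\varphi(y_i)+\tfrac12\tau\sigma^2g'(y_i)\big]+O(\tau^{3/2})+o(1).\tag{9}$$

Also $k_t\ge\varepsilon^2(\min_J\nu)\min(y_{t+1},R)$. Combining this with (6)–(9),

$$(1+C\tau)\,\mathbb E\sum(\ell_t+k_t)+\mathbb E\varphi(y_{i+B})-\mathbb E\varphi(y_i)\ge\tau\big(e(s_i)-\eta-C\sqrt\tau\big)-o(1).$$

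*Step 3: summation.* The arc $J$ contains $(|J|/\tau+o(1))p^{1/3}$ consecutive blocks, and the bounded terms in $\varphi$ telescope. Let $p\to\infty$ and then $\tau\to0$. The loss on $J$ is at least $p^{1/3}(\int_J(e-\eta)-o(1))$.

The same holds on subarcs. It also holds where $\dot\lambda>0$, with $y_t=\varepsilon(\kappa p-x_t)$. Finitely many disjoint arcs of these kinds cover $\{e>0\}$ up to arbitrarily small measure. All losses are nonnegative and $\eta$ is arbitrary, so the claim follows. ∎

### C. Lower Bound for Arbitrary Look-Ahead

We decompose the loss by price levels. The convex function $\theta\mapsto h_t(\theta)-\theta u_t$ has right derivative $v_t(\theta)-u_t$ and infimum $r_t(u_t)$. Hence $\ell_t=\int\ell_t^\theta\,d\theta$ and $k_t=\int k_t^\theta\,d\theta$, where

$$\begin{aligned}\ell_t^\theta&=\mathbf 1\{\lambda_t>\theta\}(v_t(\theta)-u_t)^++\mathbf 1\{\lambda_t<\theta\}(u_t-v_t(\theta))^+,\\ k_t^\theta&=\mathbf 1\{\lambda_t>\theta>\lambda_{t+1}\}x_{t+1}+\mathbf 1\{\lambda_t<\theta<\lambda_{t+1}\}(\kappa p-x_{t+1}).\end{aligned}\tag{10}$$

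We call $\sum(\ell^\theta_t+k^\theta_t)$ the *level-$\theta$ loss*.

Call $\theta$ *regular* if it is not a critical value of $\lambda$ on a piece, and is not taken at a rational phase or at the end of a piece. Almost every $\theta$ is regular, by Sard's theorem. A regular level is crossed at most once per piece.

We describe a downward crossing, at phase $s_*$. Upward crossings are handled by replacing $(x,u,v)$ with $(\kappa p-x,-u,-v)$. Let $t_*$ be the corresponding time in a given cycle, so that $\lambda_{t_*-1}>\theta>\lambda_{t_*}$. Fix $K>0$, put $n=\lfloor Kp^{2/3}\rfloor$, and define

$$Z_{t_*}=0,\qquad Z_{t+1}-Z_t=v_t(\theta),\qquad M=-\min_{|t-t_*|\le n}Z_t.$$

Near $s_*$ we have $\lambda=m$, so $F(s,\theta)=Q\nu\,(s-s_*)(1+o(1))$, with coefficients evaluated at $s_*$. Therefore

$$\varepsilon Z_{t_*+\lfloor zp^{2/3}\rfloor}\ \Rightarrow\ \sigma W(z)+\tfrac12Q\nu z^2\tag{11}$$

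uniformly on compact sets. Finite-dimensional convergence follows from (M4) and the replacement preceding (4). Tightness follows from (M1) with $q=4$.

Brownian scaling gives $\mathbb E\max_z(\sigma W(z)-\frac12Q\nu z^2)=c_\infty(\sigma^4/(Q\nu))^{1/3}$. The change of variables $|d\theta|=\nu\,ds$ gives

$$\int\sum_{s_*:\,\lambda(s_*)=\theta}\left(\frac{\sigma^4}{Q\nu}\right)^{1/3}d\theta=I.\tag{12}$$

**Proposition 3.** *Every policy, even with perfect foresight, loses at least $(c_\infty I-o(1))p^{1/3}$ in every cycle.*

**Proof:** For $t\ge t_*$, the constraint $x_t\ge0$ implies

$$-Z_t\le x_{t_*}+\sum_{t_*\le j<t}(u_j-v_j(\theta))^+.$$

For $t<t_*$, it implies

$$-Z_t\le x_{t_*}+\sum_{t\le j<t_*}(v_j(\theta)-u_j)^+.$$

Thus, for large $p$, the level-$\theta$ loss within $n$ steps of $t_*$ is at least $M$. These neighborhoods are disjoint for distinct crossings of $\theta$, and the law of $M$ depends on neither the policy nor the cycle. By (11), letting $p\to\infty$ and then $K\to\infty$, each crossing contributes at least $p^{1/3}(c_\infty(\sigma^4/(Q\nu))^{1/3}-o(1))$ in expectation. Fatou's lemma and (12) finish the proof. ∎

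## IV. POLICIES THAT ATTAIN THE BOUNDS

### A. A Greedy Periodic Policy

The policy keeps the level in a band of width $Rp^{1/3}$ along the averaged path. Fix $R\ge1$ and $0<\eta<\min(1/3,\min Q)$. Choose a smooth periodic function $d$ that equals $\eta$ near $\{\bar x=0\}$ and $-R-\eta$ near $\{\bar x=\kappa\}$. The lower edge of the band is

$$\underline x_t=p\bar x(s_t)+p^{1/3}d(s_t),\qquad\underline x_{t+1}-\underline x_t=F(s_t,\lambda_t)+O(\varepsilon^2).\tag{13}$$

The policy maintains an unconstrained level $\hat x_t$, with $\hat x_0=x_0$. In this section $y_t=\varepsilon(\hat x_t-\underline x_t)$. For large $p$,

$$y_t\in Y:=[-\eta,R+\eta]\quad\Longrightarrow\quad0\le\hat x_t\le\kappa p.\tag{14}$$

Fix a finite partition of $\mathbb T$ into arcs $J$ that refines the pieces. For each $J$, fix an affine function $V_J$, to be specified later, and put

$$\sigma_J^2=\max_J\sigma^2+\eta,\qquad Q_J=\min_JQ-\eta,\qquad a_J=\frac{\sigma_J^4}{2Q_J}.$$

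Let $e_J$ and $\psi_J>0$ be the first eigenvalue and eigenfunction of $-a_J\psi''+V_J\psi$ on $(0,R)$ with zero boundary values. The function $\psi_J$ is log-concave, because $V_J$ is convex [14]. Thus $g_0=-(\sigma_J^2/Q_J)\psi_J'/\psi_J$ increases from $-\infty$ to $+\infty$.

With $\Lambda=\lceil p^{1/100}\rceil$, define

$$g_J=\Lambda\tanh(g_0/\Lambda)\quad\text{on }(0,R),$$

extended by $-\Lambda$ on the left and by $\Lambda$ on the right. Divide the steps of each arc into blocks of lengths between $\sqrt p$ and $2\sqrt p$, identically in every cycle. The policy operates as follows.

1. *Review.* At the first step $i$ of a block in $J$, set $\gamma=-g_J(y_i)$.
2. *Greedy step.* During the block, set $\hat u_t=v_t(\lambda_t+\varepsilon\gamma)$ and $\hat x_{t+1}=\hat x_t+\hat u_t$.
3. *Projection.* Let $x_{t+1}$ be the point of $[0,\kappa p]$ closest to $\hat x_{t+1}$.

The increment $u_t$ lies between $0$ and $\hat u_t$, so it is feasible. No look-ahead is used. Step 2 is greedy for a linear approximate value function whose slope is the shadow price plus a correction for the reserve.

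**Proposition 4.** *For $t\ge p^2$,*

$$\mathbb E\big[(1+|y_t|)\,\mathbf 1\{y_t\notin Y\}\big]=O(p^{-10}).\tag{15}$$

*Over every cycle after time $p^2$, with $J(t)$ the arc containing $s_t$,*

$$\sum_t\mathbb E\big[\ell_t+\varepsilon^2V_{J(t)}(y_{t+1})\big]\le p^{1/3}\Big(\sum_J|J|e_J+o(1)\Big).\tag{16}$$

**Proof:** *Step 1: confinement.* Let $z\ge\eta$ and suppose $y_t\le-z$. Let $i\le t$ be the last review time with $y_i>0$, or $i=0$ if there is none. Put $n=t-i$.

In the block starting at $i$, we have $\hat u_j\ge v_j(\lambda_j-\varepsilon\Lambda)$. In later blocks up to $t$, we have $\hat u_j=v_j(\lambda_j+\varepsilon\Lambda)$. Let $Z_{i,t}$ be the centered sum of these $n$ comparison variables. By (13) and $\partial_\theta F>0$,

$$y_t\ge y_i+\varepsilon Z_{i,t}+2c\varepsilon^2\Lambda n-C\varepsilon^2\Lambda\sqrt p.$$

The last term tends to zero. Moreover $y_i\ge-c\varepsilon^2\Lambda n$, since either $y_i>0$, or $n\ge p^2$ and $|y_0|=O(p^{2/3})$. Hence $|Z_{i,t}|\ge z/(2\varepsilon)+c\varepsilon\Lambda n$.

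For each fixed $i$, (M1) applies to $Z_{i,t}$. A union bound, split at $n_0=z/(\varepsilon^2\Lambda)$, gives for $q>2$

$$\mathbb P(y_t\le-z)\le\sum_{n\ge1}\frac{C_qn^{q/2}}{(z/(2\varepsilon)+c\varepsilon\Lambda n)^q}\le C_q'\,n_0\,(z\Lambda)^{-q/2}.$$

For large $q$ this is $O(p^{-10}z^{-2})$. The event $y_t\ge R+z$ is symmetric, and (15) follows.

*Step 2: the feedback function.* Write $g=g_J$. By (5),

$$\tfrac12\sigma_J^2g_0'=\tfrac12Q_Jg_0^2+e_J-V_J.$$

Thus $|g_0'|\le C(1+g_0^2)$ and $|g_0''|\le C(1+|g_0|^3)$. The derivatives of $\tanh$ decay exponentially, so $g\in C^2(\mathbb R)$, with $0\le g'\le C\Lambda^2$ and $|g''|\le C\Lambda^3$. The inequality $|z|\operatorname{sech}z\le|\tanh z|$ also gives

$$\tfrac12\sigma_J^2g'-\tfrac12Q_Jg^2\le(1-g^2/\Lambda^2)(e_J-V_J)\quad\text{on }\mathbb R.\tag{17}$$

*Step 3: one block.* Let $\varphi(y)=\int_0^yg$. Consider a block of length $B$ starting at $i\ge p^2$, and put $\tau=\varepsilon^2B\asymp p^{-1/6}$. Let $\hat\ell_t\in[0,2\varepsilon\Lambda]$ be the trading loss of $\hat u_t$. We estimate the expectation of

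$$T=\sum\hat\ell_t+\varphi(y_{i+B})-\varphi(y_i).$$

Omitting the contributions of the first $\Lambda$ steps changes $T$ by $O(\varepsilon\Lambda^2)=o(\tau)$. By (M3), at a further cost $o(\tau)$, we may treat the remaining noise as independent of $y_i$.

Condition then on $y_i=y$, so that $\gamma=-g(y)$. Let $X$ be the increment of $y$ over the retained steps, and evaluate $Q$ and $\sigma$ at $s_i$. Equations (2)–(4), (13) and (M1) give, uniformly in $y$,

$$\mathbb E\sum\hat\ell_t=\tfrac12\tau\gamma^2(Q+o(1)),\qquad\mathbb EX=\tau\gamma(Q+o(1))+O(\tau\varepsilon),$$

$$\mathbb EX^2=\tau(\sigma^2+o(1)),\qquad\mathbb E|X|^3=O(\tau^{3/2}).$$

Since $\Lambda^3\sqrt\tau\to0$, Taylor's formula shows that the conditional expectation is

$$\tau\big[\tfrac12(\sigma^2+o(1))g'(y)-\tfrac12(Q+o(1))g(y)^2+o(1)\big].$$

For $y\in Y$, this is at most $\tau(e_J-V_J(y)+o(1))$ by (17). Here the margins $\eta$ in $\sigma_J^2$ and $Q_J$ absorb the terms $o(1)g'$, $o(1)g^2$ and $O(g^2/\Lambda^2)$. For every $y$ it is $O(\tau\Lambda^2)$. Hence (15) gives

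$$\mathbb ET\le\tau\big(e_J-\mathbb EV_J(y_i)+o(1)\big).$$

*Step 4: summation.* Within a block, $\hat u_t$ lies between $v_t(\lambda_t-\varepsilon\Lambda)$ and $v_t(\lambda_t+\varepsilon\Lambda)$. So $\mathbb E|y_{t+1}-y_i|\le C(\sqrt\tau+\tau\Lambda)=o(1)$, and we may replace $\tau V_J(y_i)$ by $\varepsilon^2\sum V_J(y_{t+1})$.

The terms in $\varphi$ telescope on each arc and leave $O(\Lambda)=o(p^{1/3})$, by (15). Finally, (14) shows that $\ell_t=\hat\ell_t$ when $y_t,y_{t+1}\in Y$. The complementary event contributes $O(p^{-5})$ per step, by (15), $\mathbb E\ell_t^2\le C$ and the Cauchy–Schwarz inequality. This proves (16). ∎

We also need a bound on the holding loss. If $\delta_t<0$, then $\bar x$ vanishes somewhere in $[s_t,s_{t+1}]$, so $\underline x_{t+1}\le1+\eta p^{1/3}$. The case $\delta_t>0$ is symmetric. Thus, for large $p$ and $y_{t+1}\in Y$,

$$\begin{aligned}\delta_t<0&\ \Rightarrow\ \varepsilon x_{t+1}\le y_{t+1}+2\eta\le R+1,\\ \delta_t>0&\ \Rightarrow\ \varepsilon(\kappa p-x_{t+1})\le R-y_{t+1}+2\eta\le R+1.\end{aligned}\tag{18}$$

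**Proof of Theorem 1(i):** Let $\nu_J$ be the supremum of $\nu$ on the interior of $J$. Take $V_J(y)=\nu_Jy$ if $\lambda$ is nonincreasing on $J$, and $V_J(y)=\nu_J(R-y)$ otherwise. By (18),

$$k_t\le\varepsilon^2\big(V_J(y_{t+1})+2\eta\nu_J\big)$$

when $y_{t+1}\in Y$ and the step lies within $J$. Since $k_t\le C$ always, the other cases contribute $O(1)$ per cycle. By (16), the loss per cycle is at most $p^{1/3}(\sum|J|e_J+2\eta\sup\nu+o(1))$.

Rayleigh's principle gives $e_J=E_R(a_J,\nu_J)$, where

$$E_R(a,\nu)=\inf\Big\{\int_0^R\big(a\psi'^2+\nu y\psi^2\big)dy:\ \psi\in C_c^\infty(0,R),\ \|\psi\|_2=1\Big\}.$$

This function is upper semicontinuous on $[0,\infty)^2$. As $R\to\infty$, it decreases to the half-line value $\zeta a^{1/3}\nu^{2/3}$. Let $\eta$ and the mesh of the partition tend to zero, and then let $R\to\infty$. The upper bound tends to $c_0I$, and Proposition 2 gives the reverse inequality. ∎

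### B. Look-Ahead with Periodic Terminal Targets

Let $x^0$ be the path of the policy of Section IV-A with $V_J=0$ and a fixed $\eta$. Then $e_J=a_J\pi^2/R^2$. By (16), its expected trading loss per cycle is at most

$$\big(C/R^2+o(1)\big)p^{1/3},\tag{19}$$

where $C$ does not depend on $R$.

Put $w'=\min(w_p,\lfloor p^{3/4}\rfloor)$, and divide each cycle into windows of lengths between $w'/2$ and $w'$. At the start of a window $[i,j)$, the controller uses its look-ahead to compute $x_j^0$. It then follows a feasible path of maximum reward from $x_i^0$ to $x_j^0$, selected measurably. This is a version of the combination proposed in [1]: the forecast determines the decisions, and a periodic policy supplies the terminal condition.

The next proposition shows that the optimized path is best at almost every price level separately.

**Proposition 5.** *Let $x$ maximize the reward on $[i,j)$ with fixed endpoints. For all but countably many $\theta$, it minimizes the level-$\theta$ loss among all sequences $x'$ in $[0,\kappa p]$ with the same endpoints. The increments of $x'$ need not be feasible.*

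**Proof:** Exclude the $\theta$ that equal some $\lambda_t$, or for which some $r_t(u)+\theta u$ has several maximizers. Write $v_t=v_t(\theta)$. Summation by parts in (10) shows that the level-$\theta$ loss is $\sum(v_t-u_t)^+$ plus a quantity that depends on the path only through its endpoints.

Call a time *low* if $u_t<v_t$ and *high* if $u_t>v_t$. Moving a small amount from a high time to a low time strictly increases the reward, so the level constraints must prevent it. The store is therefore full somewhere between a low time and any later high time. It is empty somewhere between a high time and any later low time.

It follows that the low times are covered by disjoint intervals $[t_1,t_2)$ without high times, such that $x_{t_1}=0$ or $t_1=i$, and $x_{t_2}=\kappa p$ or $t_2=j$. On each of them $x'_{t_2}-x'_{t_1}\le x_{t_2}-x_{t_1}$, and so

$$\sum(v_t-u_t)^+=\sum(v_t-u_t)\le\sum(v_t-u_t')\le\sum(v_t-u_t')^+.$$

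Adding over the intervals proves the claim. ∎

**Proof of Theorem 1(ii):** Fix $R$ and $K$, and consider any cycle after time $p^2$. For a regular $\theta$, we build a comparison path by modifying $x^0$ near the crossings of $\theta$. We use the notation $t_*,n,Z,M$ of Section III-C.

Suppose that $[t_*-n-1,\,t_*+n+1]$ lies in one window, and that

$$Z_{t_*-n}\ge x^0_{t_*-n},\qquad Z_{t_*+n}\ge x^0_{t_*+n}.\tag{20}$$

If $M\le x^0_{t_*}$, replace $x^0_t$ by $Z_t+M$ for $|t-t_*|\le n$. The new levels lie in $[0,2n]\subset[0,\kappa p]$.

The new path has no level-$\theta$ trading loss inside this stretch. Its entering increment is at least the old one, at a time when $\lambda_t>\theta$. Its leaving increment is at most the old one, at a time when $\lambda_t<\theta$. By (10), neither change increases the trading loss. Under (20), the holding loss at the crossing is thus reduced from $x^0_{t_*}$ to $\min(M,x^0_{t_*})$.

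By Proposition 5, the loss of the look-ahead policy is at most the sum of three terms.

The first is the trading loss of $x^0$, bounded by (19).

The second is the holding loss of $x^0$ at times within $n+2$ steps of the end of a window. There are $O(pn/w')=o(p)$ such times per cycle. Each contributes $O(\varepsilon^2)$ by (15) and (18), so this term is $o(p^{1/3})$.

The third is the integral over $\theta$ of the holding losses at the other crossings. Since $\bar x=0$ near a downward crossing, $\varepsilon x^0\le R+1$ at the times $t_*$ and $t_*\pm n$, except with probability $O(p^{-10})$. By (11), the expected holding loss at the crossing, multiplied by $\varepsilon$, has upper limit at most

$$c_\infty\left(\frac{\sigma^4}{Q\nu}\right)^{1/3}+2(R+1)\,\mathbb P\big(\sigma W(K)+\tfrac12Q\nu K^2\le R+1\big).$$

For large $p$, this scaled loss is also at most $R+2$ uniformly in $\theta$, by (15) and (18). Crossings occur only for $\theta$ in the range of $\lambda$, and their number is bounded by the number of pieces. We may therefore pass the upper limit through the integral over $\theta$.

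As $K\to\infty$, the probability term disappears by dominated convergence. Equation (12) yields

$$\limsup_{p\to\infty}\ p^{-1/3}\big(p\bar G-G_p(w_p)\big)\le c_\infty I+C/R^2.$$

Let $R\to\infty$ and apply Proposition 3. ∎

## V. APPLICATION TO GRID-LEVEL STORAGE OPERATIONS

### A. Model Description

Measure energy in units of one step at full power. A lossless battery has $U=[-1,1]$ and $r_t(u)=-P_tu$. The parameter $\kappa$ is its discharge time divided by the cycle length, so the 10 kWh, 5 kW battery of [1] has $\kappa=1/12$. Let

$$P_t=\exp\big(\mu(s_t)+\varsigma(s_t)\xi_t\big),$$

where $\mu$ and $\varsigma>0$ are periodic and $C^1$, and $\mu$ has finitely many intervals of monotonicity. The noise is a stationary Gaussian autoregression of order one, with standard normal marginals and lag-one correlation $\rho\in(-1,1)$. The case $\rho=0$ gives independent lognormal prices, as in [1].

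Assumptions 1–3 hold, with

$$v_t(\theta)=2\cdot\mathbf 1\{P_t\le\theta\}-1,\qquad F(s,\theta)=2\Phi\Big(\frac{\log\theta-\mu(s)}{\varsigma(s)}\Big)-1,\qquad m=e^\mu,$$

where $\Phi$ is the standard normal distribution function. Constant conversion losses keep the reward concave and multiply $m$ by a constant, so Theorem 1 covers them as well.

### B. Results

On the set $\mathcal C=\{\dot\lambda\ne0\}$, the shadow price is the median price. For the lossless battery, this gives

$$Q=\frac{\sqrt{2/\pi}}{\varsigma e^{\mu}},\qquad\nu=e^\mu|\dot\mu|,\qquad\sigma^2=1+\frac4\pi\sum_{j\ge1}\arcsin(\rho^j)$$

on $\mathcal C$, and hence

$$I=\Big(\frac\pi2\Big)^{1/6}\sigma^{4/3}\int_{\mathcal C}e^{\mu}\big(\varsigma\dot\mu^2\big)^{1/3}ds.$$

The set $\mathcal C$ has positive measure exactly when the battery is too small to follow the averaged path generated by the constant threshold that balances purchases and sales.

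For a battery of fixed physical size with $I>0$, the daily revenue lost relative to the averaged problem is of order $p^{-2/3}$. The critical look-ahead is a fraction $p^{-1/3}$ of the day.

### C. The Cost of Omitting the Reserve

The correction to the shadow price affects the order of the loss. The following bound is a seasonal counterpart of the bound for certainty-equivalent control in [5].

**Proposition 6.** *Consider the lossless battery with $\rho=0$. Let $J$ be a closed arc of positive length, interior to a piece, on which $\dot\lambda<0$. Suppose a policy without look-ahead discharges as much as possible whenever $s_t\in J$ and $P_t>\lambda_t$. Then, for large $p$, it loses at least $c\sqrt p$ in every cycle.*

The hypothesis holds for every policy that is greedy at time $t$ for a value function with slope at most $\lambda_t$ on $J$. This includes every concave approximation that values the first stored unit at the shadow price.

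**Proof:** Consider the $n\asymp p$ times of a cycle with $s_{t-1},s_t\in J$. At these times, $v_t=v_t(\lambda_t)$ is a fair sign independent of $x_t$, and $x_{t+1}\le(x_t+v_t)^+$. Put $K=\sqrt n/2$ and $f(x)=((K-x)^+)^2$. Since $f$ is convex and nonincreasing,

$$\mathbb Ef(x_{t+1})-\mathbb Ef(x_t)\ge\mathbb P(x_t\le K-1)-2K\,\mathbb E(1-x_t)^+.$$

The left sides sum to at most $K^2=n/4$. Thus either $\sum\mathbb P(x_t>K-1)\ge n/2$, or $\sum\mathbb E(1-x_t)^+\ge n/(8K)$. In the first case, use $k_{t-1}\ge cx_t/p$. In the second, use $\mathbb E\ell_t\ge\mathbb E(P_t-\lambda_t)^+\,\mathbb E(1-x_t)^+$. Both give a loss of at least $c\sqrt p$. ∎

## VI. CONCLUSION

For a single store with concave rewards, a smooth nondegenerate seasonal pattern and rapidly mixing noise, one integral and two universal constants determine the leading cost of uncertainty. A periodic shadow price with an explicit reserve correction is asymptotically optimal among policies that foresee $o(p^{2/3})$ steps. With a much longer look-ahead, which can still be a vanishing fraction of the cycle, periodic terminal targets match perfect foresight up to $o(p^{1/3})$ per cycle.

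The theorem is asymptotic and gives no rate for its remainder. For a look-ahead proportional to $p^{2/3}$, it only places the loss between the two constants. We have not treated discounting, discontinuous seasonal profiles, coupled stores, or price shocks that persist over a fixed fraction of the cycle. In the last case the shadow price is itself random, and the averaged problem would have to be replaced by a stochastic one.
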